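\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\lmb}{\lambda}
\DeclareMathOperator{\sgn}{sign}

\title{$H^\infty$-control beyond the Hardy constant\\ by incompressible convection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a suitable steady incompressible flow $v=O(1/|x|)$ makes the heat equation with potential $\lmb/|x|^2$ in dimension $N\geq3$ well posed for $\lmb$ above the Hardy constant $H_N$, and allows $H^\infty$-control with finitely many actuators. We also find how far such flows can raise the threshold for the existence of positive solutions near the pole. If $|x||v|\leq M$ and $M\geq N-2$, the best threshold lies between $\frac{N-2}{2}M-\frac{C_N}{M}$ and $\frac{N-2}{2}M$. If the bound $M$ is imposed only on the angular part of $|x|v$, the supremum of the thresholds is exactly $H_N+M^2/4$. If it is imposed only on the radial part, a rearrangement inequality identifies an optimal flow among the scale-invariant ones.
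\end{abstract}

\section{Introduction}

\quad In $H^\infty$-control one looks for a stabilizing feedback which keeps the $L^2$-gain from a disturbance to an output below a given level $\gamma$. The problem goes back to Zames \cite{zames}. Its solution by Riccati equations was carried over to infinite dimensions in \cite{KPC}, and applied to parabolic systems with Hardy potentials by Marinoschi \cite{marinoschi}. Recently, Cazacu, Marinoschi and Rugin\u{a} \cite{CMR} included a convection term and studied
\begin{equation}\label{eq:main}
y_t-\Delta y-\lmb\frac{y}{|x|^2}-a(x)y-v\cdot\nabla y=B_1w+B_2u\quad\text{in }(0,\infty)\times\Om,
\end{equation}
with Dirichlet boundary conditions, where $0\in\Om\subset\R^N$ and $N\geq 3$.

Their analysis rests on the Hardy inequality
\begin{equation}\label{eq:hardy}
\int_\Om|\nabla y|^2dx\geq H_N\int_\Om\frac{y^2}{|x|^2}dx,\quad y\in H_0^1(\Om),\qquad H_N=\kappa^2,\quad \kappa:=\frac{N-2}{2}.
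\end{equation}
It covers bounded $v$ with bounded divergence when $\lmb<H_N$, and requires in addition that $v$ be small when $\lmb=H_N$. Without convection there are good reasons to stop at $H_N$. For larger $\lmb$, positive solutions blow up instantaneously \cite{BG}, and the regularized equations cannot be stabilized uniformly by controls acting away from the pole \cite{ervedoza}.

In \cite{CMR} the convection is a perturbation to be absorbed. Here we ask whether it can help: \emph{can an incompressible flow make the control problem solvable for $\lmb>H_N$, and how fast must the flow be?} Incompressibility is the point of the question. The radial field $Mx/|x|^2$ raises the threshold to $(\kappa+M/2)^2$, but it simply changes the effective dimension. Gradient drifts of this kind are handled by weighted Hardy inequalities \cite{GGR,CGRT}; see also \cite{AC} for nonexistence criteria with general drifts. A divergence-free drift disappears from the $L^2$ energy identity, so for $\lmb>H_N$ the energy is unbounded from below whatever the flow.

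For regular coefficients, incompressible flows are known to raise principal eigenvalues and to enhance dissipation \cite{BHN,CKRZ,LiuLou}. Their effect on nonlinear explosion thresholds is studied in \cite{BKNR,GuoGordon}. Magnetic fields can also improve Hardy inequalities \cite{LW,CK}. We have not found earlier work on raising the inverse-square threshold by an incompressible flow.

We consider steady divergence-free fields for which $|x|v$ is bounded, and denote by $\lmb_*(v)$ the threshold for positive stationary solutions near the origin (Definition \ref{def:threshold}). Bounded flows leave it equal to $H_N$. For flows of size $1/|x|$ we obtain the following values.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Quantity bounded by $M$ & Supremum of $\lmb_*(v)$\\ \hline
angular part of $|x|v$ & $H_N+M^2/4$\\
radial part of $|x|v$ & in $[H_N+\kappa M-C_Ne^{-c_NM},\ H_N+\kappa M]$\\
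$|x||v|$, with $M\geq N-2$ & in $[\kappa M-C_N/M,\ \kappa M]$
\end{tabular}
\end{center}
The upper bounds need no symmetry or smoothness. The lower bounds come from explicit flows which approach the pole through one hemisphere and leave through the other. As a consequence, if $\lmb\geq 2H_N$ and the disturbance acts near the pole, the regularized $H^\infty$-problems can be solved uniformly with finitely many actuators at a speed $\||x|v\|_\infty=\frac{2\lmb}{N-2}+O(1/\lmb)$, and at no speed below $\frac{2\lmb}{N-2}$.

Section 2 presents the problem. Section 3 contains the upper bounds. In Section 4 we study scale-invariant flows and prove the lower bounds and the rearrangement inequality. Section 5 is devoted to the control problem.

\section{Presentation of the problem and preliminaries}

\quad Let $\Om\subset\R^N$, $N\geq3$, be a smooth bounded domain containing $0$, let $a\in L^\infty(\Om)$ and let $\lmb>0$. We write $(\cdot,\cdot)_2$ and $\|\cdot\|_2$ for the scalar product and the norm of $L^2(\Om)$. The admissible flows form the class
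\[
\VV:=\{v:\Om\to\R^N;\ |x|v\in (L^\infty(\Om))^N,\ \nabla\cdot v=0\text{ in }\mathcal D'(\Om)\}.
\]
Since $N\geq3$, it is enough to check the divergence condition away from the origin. By \eqref{eq:hardy} and density,
\begin{equation}\label{eq:skew}
\int_\Om (v\cdot\nabla y)\,y\,dx=0,\qquad v\in\VV,\ y\in H_0^1(\Om).
\end{equation}

For $\eps\geq0$ we define a bounded operator $A_\eps:H_0^1(\Om)\to H^{-1}(\Om)$ by
\[
\langle A_\eps y,\varphi\rangle=\int_\Om\Big\{-\nabla y\cdot\nabla\varphi+\Big(\frac{\lmb}{|x|^2+\eps}+a\Big)y\varphi+(v\cdot\nabla y)\varphi\Big\}dx,
\]
and realize it in $L^2(\Om)$ on $D(A_\eps)=\{y\in H_0^1(\Om);\ A_\eps y\in L^2(\Om)\}$. For $\eps>0$ it generates an analytic semigroup, by \eqref{eq:skew}. The value $\eps=0$ corresponds to \eqref{eq:main}. The control system is
\begin{equation}\label{eq:system}
y'=A_\eps y+B_1w+B_2u,\qquad z=(C_1y,u)\in L^2(\Om)\times\R^k,
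\end{equation}
where
\[
B_1w=\chi_{\omega_1}w,\qquad C_1y=\chi_{\Om_C}y,\qquad B_2u=\sum_{j=1}^ku_jb_j .
\]
Here $\omega_1$ and $\Om_C$ are open subsets of $\Om$, and $b_1,\dots,b_k\in L^2(\Om)$ are the actuators. For $k=1$ this is the structure used in \cite{CMR}, up to a constant weight on $u$ in the output.

A feedback $F\in L(L^2(\Om),\R^k)$ is \emph{stabilizing} if $A_\eps+B_2F$ generates an exponentially stable semigroup. In that case, taking $u=Fy$ and $y(0)=0$ gives a bounded map $G_F:w\mapsto z$ between the corresponding $L^2(\R_+)$ spaces.

\begin{definition}
The optimal attenuation level is $\gamma_\eps:=\inf\|G_F\|$, the infimum being taken over the stabilizing feedbacks, with $\inf\emptyset=\infty$. The $H^\infty$-problem is uniformly solvable if there are finitely many actuators, independent of $\eps$, for which $\sup_{0<\eps\leq1}\gamma_\eps<\infty$.
\end{definition}

We need only the following special case of the abstract theory.

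\begin{theorem}[\cite{KPC}; {\cite[Theorem 3.1]{marinoschi}}]\label{thm:riccati}
Assume that $A_0$ generates an analytic, compact and exponentially stable semigroup, and let $\gamma>\gamma_0$. Then there is a bounded operator $P=P^*\geq0$, mapping $D(A_0)$ into $D(A_0^*)$, such that
\begin{equation}\label{eq:riccati}
A_0^*Py+P(A_0-B_2B_2^*P+\gamma^{-2}B_1B_1^*P)y+C_1^*C_1y=0,\qquad y\in D(A_0),
\end{equation}
and such that $\tilde F=-B_2^*P$ is stabilizing, with $\|G_{\tilde F}\|<\gamma$.
\end{theorem}

We also recall from \cite{VZ} that the completion $\HH$ of $C_c^\infty(\Om)$ for the norm given by $\|g\|_\HH^2=\int_\Om(|\nabla g|^2-H_Ng^2/|x|^2)dx$ is compactly embedded in $L^2(\Om)$.

The next definition is the version at the pole of the generalized principal eigenvalue $\lmb_\infty$ of criticality theory; see \cite[Section 4]{DFP}.

\begin{definition}\label{def:threshold}
The threshold $\lmb_*(v)$ of $v\in\VV$ is the supremum of those $\lmb$ for which
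\begin{equation}\label{eq:stationary}
\Delta U+v\cdot\nabla U+\frac{\lmb}{|x|^2}U=0
\end{equation}
has a positive solution in some punctured ball centered at the origin.
\end{definition}

Away from the origin the coefficients are bounded, so solutions belong to $W^{2,p}_{loc}$ for all $p<\infty$. We use the standard fact that an equation of this type which has a positive supersolution in a domain also has a positive solution there \cite{agmon1}. In particular, \eqref{eq:stationary} has a positive solution near the origin for every $\lmb<\lmb_*(v)$.

Finally, let $S$ be the unit sphere and write $x=e^s\sigma$ with $\sigma\in S$. We split
\[
|x|v=f\sigma+T,\qquad f:=x\cdot v,\qquad T\cdot\sigma=0,
\]
and call $f$ the \emph{radial part} and $T$ the \emph{angular part}. Then $V=(f,T)$ is a bounded vector field on a half-cylinder $\CC=(-\infty,s_0)\times S$, with $s_0<0$. In formulas on $\CC$ or $S$, the symbols $\nabla$, $\Delta$ and the integrals refer to that manifold. Equation \eqref{eq:stationary} becomes
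\begin{equation}\label{eq:cylinder}
\Delta U+2\kappa U_s+V\cdot\nabla U+\lmb U=0\quad\text{on }\CC .
\end{equation}
Incompressibility means that $\int_\CC e^{2\kappa s}V\cdot\nabla\chi=0$ for all $\chi\in C_c^1(\CC)$, or equivalently
\begin{equation}\label{eq:div}
\int_\CC V\cdot\nabla\chi=2\kappa\int_\CC f\chi,\qquad\chi\in C_c^1(\CC).
\end{equation}

\section{The case of a general flow}

\quad The main result of this section limits what any incompressible flow can achieve.

\begin{theorem}\label{thm:upper}
Let $v\in\VV$. Then $\lmb_*(v)\geq H_N$, and the following statements hold, their hypotheses being required only in a neighborhood of the origin.
\begin{enumerate}[(a)]
\item If $|T|\leq M$, then $\lmb_*(v)\leq H_N+M^2/4$.
\item If $|f|\leq M$, then $\lmb_*(v)\leq H_N+\kappa M$.
\item If $|x||v|\leq M$ and $M\geq N-2$, then $\lmb_*(v)\leq\kappa M$.
\end{enumerate}
\end{theorem}

In particular, $\lmb_*(v)=H_N$ as soon as either $f$ or $T$ tends to zero at the origin. This includes all bounded incompressible flows.

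The idea is to test \eqref{eq:cylinder} with a power of $U$ for which the gradient term has the sign opposite to the usual one. The power is positive or negative according to the growth of $U$, and the cut-off functions are chosen as in Shnol's classical argument. For $g\in C_c^1(\CC)$ with $\int_\CC g^2=1$, we set
\[
m(g):=\int_\CC fg^2,\qquad E(g):=\int_\CC|\nabla g|^2 .
\]

\begin{lemma}\label{lem:key}
Let $\lmb>0$ and let $U$ be a positive solution of \eqref{eq:cylinder} on $(-\infty,s_0+1)\times S$. The numbers
\[
\underline\alpha:=\liminf_{s\to-\infty}\frac{\log U(s,\sigma)}{|s|},\qquad
\overline\alpha:=\limsup_{s\to-\infty}\frac{\log U(s,\sigma)}{|s|}
\]
do not depend on $\sigma$ and belong to $[0,2\kappa]$. Moreover, for every $c>1$ there are $g_n\in C_c^1(\CC)$ with $\int_\CC g_n^2=1$ such that
\begin{equation}\label{eq:key}
\lmb\leq H_N+c\kappa|m(g_n)|-(c^2-1)E(g_n)+o(1)\quad\text{as }n\to\infty.
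\end{equation}
\end{lemma}

\begin{proof}
The Harnack inequality and interior $W^{2,p}$ estimates give $|\nabla U|\leq CU$ on $\CC$. Hence $\underline\alpha$ and $\overline\alpha$ are finite and independent of $\sigma$.

Fix $q\neq0$. Put $\alpha=\overline\alpha$ if $q>0$ and $\alpha=\underline\alpha$ if $q<0$, and define
\[
W:=(e^{\alpha s}U)^{1/(2q)},\qquad\rho(s):=\int_SW(s,\cdot)^2,\qquad\beta:=2\kappa-\alpha .
\]
Then $|\nabla W|\leq CW$, so $\log\rho$ is Lipschitz. For either sign of $q$, the choice of $\alpha$ gives $\limsup_{s\to-\infty}|s|^{-1}\log\rho(s)=0$. Therefore
\[
\int_{-\infty}^{s_0}e^{-2|s|/n}\rho\,ds<\infty,\qquad\int_{-\infty}^{s_0}e^{2|s|/n}\rho\,ds=\infty\qquad\text{for all }n\geq1 .
\]
Let $\eta_0$ be a smooth function which vanishes near $s_0$ and equals $1$ for $s\leq s_0-1$. For $\eta(s)=\eta_0(s)e^{(L-|s+L|)/n}$, the integral $\int\eta^2\rho$ is finite and tends to infinity with $L$, while
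\[
\int\eta'^2\rho\leq C+n^{-2}\int\eta^2\rho
\]
with $C$ independent of $n$ and $L$. Taking $L=L(n)$ large, then truncating, smoothing and normalizing, we obtain $\eta_n\in C_c^\infty(-\infty,s_0)$ with
\begin{equation}\label{eq:cutoff}
\int_\CC\eta_n^2W^2=1,\qquad\int_\CC\eta_n'^2W^2\to0 .
\end{equation}
We set $g_n:=\eta_nW$.

Substituting $U=e^{-\alpha s}W^{2q}$ in \eqref{eq:cylinder} gives
\[
2qW\Delta W+2q(2q-1)|\nabla W|^2+2q(\kappa-\alpha)(W^2)_s+qV\cdot\nabla W^2+(\lmb-\alpha\beta-\alpha f)W^2=0 .
\]
We multiply by $\eta_n^2$, integrate by parts and use \eqref{eq:div} with $\chi=g_n^2$. All terms containing $\eta_n'$ tend to zero, by \eqref{eq:cutoff} and $|\nabla W|\leq CW$. We are left with
\begin{equation}\label{eq:identity}
\lmb=\alpha\beta+(\alpha-2\kappa q)\,m(g_n)-4q(q-1)E(g_n)+o(1).
\end{equation}

If $\overline\alpha>2\kappa$, the choice $q=\overline\alpha/(2\kappa)>1$ yields $\lmb\leq\alpha\beta<0$. If $\underline\alpha<0$, the choice $q=\underline\alpha/(2\kappa)<0$ yields the same contradiction. Thus both exponents lie in $[0,2\kappa]$.

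Now let $c>1$. If $\overline\alpha\geq\kappa$, take $q=(1+c)/2$, so that $\alpha\in[\kappa,2\kappa]$. Otherwise take $q=(1-c)/2$, so that $\alpha\in[0,\kappa]$. In both cases
\[
4q(q-1)=c^2-1,\qquad|\alpha-2\kappa q|\leq c\kappa,\qquad\alpha\beta\leq H_N,
\]
and \eqref{eq:identity} implies \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $0<\lmb<H_N$. By \eqref{eq:hardy}, \eqref{eq:skew} and the Lax--Milgram lemma, the equation $-\Delta U-v\cdot\nabla U-\lmb U/|x|^2=1$ has a solution in $H_0^1(\Om)$. Testing with its negative part shows that $U\geq0$, and the strong maximum principle gives $U>0$ in $\Om\setminus\{0\}$. Hence $\lmb_*(v)\geq H_N$.

For the upper bounds, let $0<\lmb<\lmb_*(v)$. Choose $s_0$ so negative that Lemma \ref{lem:key} applies and the hypothesis on $v$ holds on $\CC$. We write $g$, $m$, $E$ for $g_n$, $m(g_n)$, $E(g_n)$.

(a) For $\chi\in C^1(S)$, let $J(s)=\int_Sf(s,\cdot)\chi$. By \eqref{eq:div}, $J'+2\kappa J=\int_ST\cdot\nabla\chi$ in the sense of distributions. Since $J$ is bounded, integration from $-\infty$ gives
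\[
\Big|\int_Sf(s,\cdot)\chi\Big|\leq\frac{M}{2\kappa}\int_S|\nabla\chi| .
\]
By separability, for almost every $s$ this holds for all $\chi\in C^1(S)$. Taking $\chi=g(s,\cdot)^2$ and integrating in $s$, we get $\kappa|m|\leq M\sqrt E$. So \eqref{eq:key} yields
\[
\lmb-H_N\leq\sup_{E\geq0}\big\{cM\sqrt E-(c^2-1)E\big\}=\frac{c^2M^2}{4(c^2-1)},
\]
and we let $c\to\infty$.

(b) Here $|m|\leq M$, so $\lmb\leq H_N+c\kappa M$, and we let $c\to1$.

(c) For $M=2\kappa$ the claim follows from (a), so let $M>2\kappa$. Denote by $e_s$ the unit vector along the axis of $\CC$. From \eqref{eq:div} and $\int_\CC gg_s=0$ we obtain
\[
\kappa m=\int_\CC g\,(V-me_s)\cdot\nabla g .
\]
Also, $\int_\CC g^2|V-me_s|^2=\int_\CC g^2|V|^2-m^2\leq M^2-m^2$. Hence $\kappa|m|\leq\sqrt{E(M^2-m^2)}$. Choose $c>1$ with $c^{-2}=1-2\kappa/M$. By Young's inequality,
\[
\frac{c^2-1}{c}\,\kappa|m|\leq(c^2-1)E+\frac{c^2-1}{4c^2}(M^2-m^2)=(c^2-1)E+\frac{\kappa}{2M}(M^2-m^2).
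\]
Consequently,
\[
c\kappa|m|-(c^2-1)E\leq\frac{\kappa|m|}{c}+\frac{\kappa}{2M}(M^2-m^2)\leq\frac{\kappa M}{2}(1+c^{-2})=\kappa M-H_N,
\]
and \eqref{eq:key} gives $\lmb\leq\kappa M$.
\end{proof}

\section{The conical case}

\quad A flow $v\in\VV$ is called \emph{conical} if it is the restriction of a field homogeneous of degree $-1$. Then $f$ and $T$ depend only on $\sigma$, and \eqref{eq:div} reads $\nabla\cdot T=-2\kappa f$ on $S$. In particular, $\int_Sf=0$.

By a \emph{potential} we mean a function $\psi\in H^2(S)$ with $\Delta\psi\in L^\infty(S)$. It is of class $C^1$ and defines a conical flow $v_\psi$ by
\[
T=\nabla\psi,\qquad f=-\frac{\Delta\psi}{2\kappa}.
\]
We associate with it the eigenvalue
\begin{equation}\label{eq:mu}
\mu(\psi):=\min\Big\{\int_S\Big(|\nabla\phi|^2+\frac14|\nabla\psi|^2\phi^2\Big);\ \phi\in H^1(S),\ \int_S\phi^2=1\Big\},
\end{equation}
which is positive unless $\psi$ is constant. Let $\theta\in[0,\pi]$ be given by $\sigma_N=\cos\theta$. A function on $S$ is \emph{zonal} if it depends only on $\theta$, and \emph{odd} if it changes sign under $\sigma_N\mapsto-\sigma_N$. We denote by $\psi_0$ the odd potential whose radial part is $f=\sgn\sigma_N$. It is zonal, and
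\begin{equation}\label{eq:psi0}
\psi_0'(\theta)=-\frac{2\kappa}{\sin^{2\kappa}\theta}\int_0^\theta\sin^{2\kappa}\vartheta\,d\vartheta,\qquad0<\theta\leq\frac\pi2 .
\end{equation}

Our first result computes the threshold and shows how sharp Theorem \ref{thm:upper} is. The positive constants $c_N$, $C_N$ depend only on $N$.

\begin{theorem}\label{thm:sharp}
For every potential $\psi$ we have $\lmb_*(v_\psi)\geq H_N+\mu(\psi)$, with equality if $\psi$ is odd. Moreover:
\begin{enumerate}[(a)]
\item For every $M>0$ there are smooth odd potentials $\psi^n$ with $|\nabla\psi^n|\leq M$ and $\lmb_*(v_{\psi^n})\to H_N+M^2/4$.
\item For every $M>0$, $\lmb_*(Mv_{\psi_0})\geq H_N+\kappa M-C_Ne^{-c_NM}$.
\item There is an odd cubic polynomial $\psi_1$ in $\sigma_N$ such that $|x||v_{\psi_1}|\leq1$ and $\lmb_*(Mv_{\psi_1})\geq\kappa M-C_N/M$ for all $M\geq N-2$.
\end{enumerate}
\end{theorem}

The second result says that symmetrizing the radial part of a conical flow cannot lower its threshold. Rearrangement inequalities for principal eigenvalues with drift, under different constraints and leading to lower bounds, were developed in \cite{HNR}.

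\begin{theorem}\label{thm:rearr}
Let $v$ be a conical flow with radial part $f$. Let $\tilde\psi$ be a zonal potential whose radial part $\tilde f$ is nonincreasing in $\theta$. Assume that
\begin{equation}\label{eq:major}
\int_Df\leq\int_{D^\#}\tilde f\qquad\text{for all measurable }D\subset S,
\end{equation}
where $D^\#$ is the cap centered at $\theta=0$ with the same measure as $D$. Then $\lmb_*(v)\leq\lmb_*(v_{\tilde\psi})$. In particular, for every $M>0$,
\[
\max\{\lmb_*(v);\ v\text{ conical},\ |x\cdot v|\leq M\}=H_N+\mu(M\psi_0),
\]
and the maximum is attained by $Mv_{\psi_0}$.
\end{theorem}

We begin by reducing the problem to the sphere, using Agmon's extreme point argument for periodic operators \cite{agmon2}. As before, $\beta=2\kappa-\alpha$. For a conical flow, the function $e^{-\alpha s}\varphi(\sigma)$ solves \eqref{eq:cylinder} if and only if
\begin{equation}\label{eq:sphere}
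\LL_\alpha\varphi:=\Delta\varphi+T\cdot\nabla\varphi-\alpha f\varphi=(\alpha\beta-\lmb)\varphi\quad\text{on }S.
\end{equation}

\begin{lemma}\label{lem:agmon}
If $v$ is conical and $0<\lmb<\lmb_*(v)$, then \eqref{eq:sphere} has a positive solution for some $\alpha\in[0,2\kappa]$.
\end{lemma}

\begin{proof}
Fix $\sigma_0\in S$, and consider the positive solutions of \eqref{eq:cylinder} on $\R\times S$ with $U(0,\sigma_0)=1$. By the Harnack inequality they form a convex set which is compact for locally uniform convergence. It is nonempty, since it contains a limit of normalized translates of a positive solution on a half-cylinder. Let $U$ be an extreme point. Each translate $U(\cdot+h,\cdot)$ is a positive solution bounded by a multiple of $U$, so by extremality it is a multiple of $U$. Hence $U=e^{-\alpha s}\varphi(\sigma)$, and $\alpha\in[0,2\kappa]$ by Lemma \ref{lem:key}.
\end{proof}

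\begin{lemma}\label{lem:barta}
Let $\psi$ be a potential, with radial and angular parts $f$ and $T$. For every Lipschitz function $\xi$ on $S$,
\[
\mu(\psi)\geq\operatorname*{ess\,inf}_SR_\xi,\qquad R_\xi:=\kappa\xi f-\frac12T\cdot\nabla\xi+\frac{1-\xi^2}{4}|T|^2 .
\]
\end{lemma}

\begin{proof}
Expanding the square and using $\nabla\cdot T=-2\kappa f$, we find
\[
\int_S\Big(|\nabla\phi|^2+\frac14|T|^2\phi^2\Big)=\int_S\Big|\nabla\phi-\frac12\xi\phi T\Big|^2+\int_SR_\xi\phi^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For the flow $v_\psi$, a direct computation gives
\begin{equation}\label{eq:conj}
-e^{\psi/2}\LL_\alpha e^{-\psi/2}=-\Delta+\frac14|\nabla\psi|^2+(\alpha-\kappa)f .
\end{equation}
Let $\nu(\alpha)$ be the lowest eigenvalue of this self-adjoint operator, and let $\phi_\alpha>0$ be its normalized ground state. No other eigenvalue has a positive eigenfunction. Thus \eqref{eq:sphere} and Lemma \ref{lem:agmon} show that
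\begin{equation}\label{eq:formula}
\lmb_*(v_\psi)=\max_{0\leq\alpha\leq2\kappa}\{\alpha(2\kappa-\alpha)+\nu(\alpha)\}.
\end{equation}
The value at $\alpha=\kappa$ is $H_N+\mu(\psi)$. If $\psi$ is odd, then $f$ is odd and $\phi_\kappa$ is even. Using $\phi_\kappa$ as a test function, we get $\nu(\alpha)\leq\mu(\psi)$ for all $\alpha$, which proves the equality. It remains to estimate $\mu$ in the three cases.

(a) Choose smooth odd zonal $\psi^n$ with $|\nabla\psi^n|\leq M$, and with equality outside the two polar caps of radius $1/n$. Then $\mu(\psi^n)\leq M^2/4$. The minimizers in \eqref{eq:mu} are bounded in $H^1(S)$, hence precompact in $L^2(S)$, so their mass on the caps tends to zero. Therefore $\mu(\psi^n)\to M^2/4$.

(b) It suffices to consider large $M$. Apply Lemma \ref{lem:barta} with $\psi=M\psi_0$ and $\xi=\tanh(\psi/4)$. Since $\xi$ and $f$ have the same sign,
\[
R_\xi=\kappa M|\xi|+\frac18(1-\xi^2)|T|^2\geq\kappa M|\xi|+\frac18(1-|\xi|)|T|^2 .
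\]
If $\pi/4\leq\theta\leq3\pi/4$, then \eqref{eq:psi0} gives $|T|^2\geq cM^2\geq8\kappa M$, and so $R_\xi\geq\kappa M$. Elsewhere $|\psi|\geq cM$, and so $R_\xi\geq\kappa M(1-2e^{-cM/2})$.

(c) Put $p=\sin^2\theta$ and
\[
d_0=\frac{N-2}{N-1},\qquad d_2=\frac{1-d_0^2}{2},\qquad d_1=\frac{N-1}{N+1}\,d_2 .
\]
Let $\psi_1(\theta)=\int_\theta^{\pi/2}\tau$, with $\tau$ as below, and let $f_1=(\tau'+2\kappa\tau\cot\theta)/(2\kappa)$ be its radial part:
\begin{equation}\label{eq:psi1}
\tau=d_0(1+d_1p)\sin\theta,\qquad f_1=(1+d_2p)\cos\theta .
\end{equation}
Then
\[
|x|^2|v_{\psi_1}|^2=f_1^2+\tau^2=1-(2d_2-d_2^2-2d_0^2d_1)p^2-(d_2^2-d_0^2d_1^2)p^3 .
\]
Since $d_1<d_2$, the first bracket is at least $3d_2^2$ and the second is positive. So $|x||v_{\psi_1}|\leq1$. Applying $\sqrt{1-r}\geq1-r/2-r^2/2$ to $r=1-f_1^2\in[0,1]$, we also get
\[
|f_1|\geq1-\tau^2/2-Cp^2 .
\]
Now take $\psi=M\psi_1$ with $M\geq2\kappa$, and the Lipschitz function
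\[
\xi=(1-\kappa/M)(1-p^2)\sgn\sigma_N .
\]
The three terms of $R_\xi$ satisfy
\begin{align*}
\kappa\xi f&\geq\kappa(M-\kappa)(1-\tau^2/2)-CMp^2,\\
-\tfrac12T\cdot\nabla\xi&\geq-CMp^2,\\
\tfrac14(1-\xi^2)|T|^2&\geq\Big(\frac{\kappa M}{2}-\frac{\kappa^2}{4}\Big)\tau^2+\frac{d_0^2}{16}M^2p^3 .
\end{align*}
In the sum, the coefficient of $\tau^2$ is $\kappa^2/4>0$. Hence
\[
R_\xi\geq\kappa M-H_N+\frac1M\Big(\frac{d_0^2}{16}(Mp)^3-2C(Mp)^2\Big)\geq\kappa M-H_N-\frac{C_N}{M}.\qedhere
\]
\end{proof}

For the second theorem, let $\chi^\#$ denote the zonal rearrangement of a function $\chi$ which is nondecreasing in $\theta$. It belongs to $H^1(S)$ when $\chi$ does. The Baernstein--Taylor inequality \cite{BT} states that
\[
\int_S\int_S\chi_1(\sigma)\chi_2(\sigma')K(\sigma\cdot\sigma')\,d\sigma d\sigma'\leq\int_S\int_S\chi_1^\#(\sigma)\chi_2^\#(\sigma')K(\sigma\cdot\sigma')\,d\sigma d\sigma'
\]
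for real integrable $\chi_1,\chi_2$ and bounded nondecreasing $K$. It applies in particular to the heat kernel of $S$.

\begin{proof}[Proof of Theorem \ref{thm:rearr}]
Let $0<\lmb<\lmb_*(v)$, and take $\alpha$ and $\varphi$ from Lemma \ref{lem:agmon}. Objects associated with $\tilde\psi$ carry a tilde, and we write $\tilde\nu=\tilde\nu(\alpha)$. By \eqref{eq:conj}, the positive zonal function $\tilde\zeta=e^{\tilde\psi/2}\tilde\phi_\alpha$ satisfies $\tilde\LL_\alpha^*\tilde\zeta=-\tilde\nu\tilde\zeta$, that is,
\[
\big(e^{-\tilde\psi}\sin^{2\kappa}\theta\,\tilde\zeta'\big)'=-e^{-\tilde\psi}\sin^{2\kappa}\theta\,(\beta\tilde f+\tilde\nu)\,\tilde\zeta .
\]
The bracket on the left vanishes at $\theta=0$ and at $\theta=\pi$. Since $\beta\tilde f+\tilde\nu$ is nonincreasing, this bracket is first nonincreasing and then nondecreasing. Thus $\tilde\zeta'\leq0$.

Let $\chi$ be a positive nonconstant polynomial on $S$. Its level sets are null, so $\chi^\#$ is continuous and strictly increasing in $\theta$. We can therefore write $\tilde\zeta=Z(\chi^\#)$, with $Z$ positive, continuous and nonincreasing. Set $\zeta:=Z(\chi)$. We claim that
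\begin{equation}\label{eq:claim}
\int_S\zeta\,(\LL_\alpha\chi+\tilde\nu\chi)\geq0 .
\end{equation}

For the diffusion term, note that $(-\zeta)^\#=-\tilde\zeta$. The Baernstein--Taylor inequality gives $\int_S\zeta\,e^{t\Delta}\chi\geq\int_S\chi^\#e^{t\Delta}\tilde\zeta$ for $t>0$, and the two sides agree at $t=0$. Since $\chi,\tilde\zeta\in H^2(S)$, we may differentiate at $t=0$ and obtain
\begin{equation}\label{eq:diffusion}
\int_S\zeta\Delta\chi\geq\int_S\chi^\#\Delta\tilde\zeta .
\end{equation}

For the remaining terms, put $\Theta(r)=2\kappa\int_{\min\chi}^rZ-\alpha rZ(r)$. Then $d\Theta=\beta Z\,dr-\alpha r\,dZ$ is a nonnegative measure. Using $\nabla\cdot T=-2\kappa f$ and then $\int_Sf=0$, we get
\[
\int_S\zeta\,(T\cdot\nabla\chi-\alpha f\chi)=\int_Sf\,\Theta(\chi)=-\int\Big(\int_{\{\chi<r\}}f\Big)d\Theta(r).
\]
The same identities hold for $\tilde\zeta,\tilde T,\tilde f,\chi^\#$. As $\{\chi^\#<r\}=\{\chi<r\}^\#$, assumption \eqref{eq:major} yields
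\[
\int_S\zeta\,(T\cdot\nabla\chi-\alpha f\chi)\geq\int_S\tilde\zeta\,(\tilde T\cdot\nabla\chi^\#-\alpha\tilde f\chi^\#).
\]
Adding \eqref{eq:diffusion}, we find $\int_S\zeta\LL_\alpha\chi\geq\int_S\chi^\#\tilde\LL_\alpha^*\tilde\zeta=-\tilde\nu\int_S\zeta\chi$, which is \eqref{eq:claim}.

Now let $\chi$ tend to $\varphi$ in $W^{2,2N}(S)$ through positive nonconstant polynomials. Then $\LL_\alpha\chi+\tilde\nu\chi\to(\alpha\beta-\lmb+\tilde\nu)\varphi$ in $L^1(S)$, while $0<\min\tilde\zeta\leq\zeta\leq\max\tilde\zeta$. So \eqref{eq:claim} and \eqref{eq:formula} give $\lmb\leq\alpha\beta+\tilde\nu\leq\lmb_*(v_{\tilde\psi})$.

Finally, if $|f|\leq M$, then $\int_Df\leq M\min(|D|,|S\setminus D|)$, because $f$ has mean zero. This is \eqref{eq:major} for $\tilde\psi=M\psi_0$.
\end{proof}

We do not know whether $Mv_{\psi_0}$ remains optimal among nonconical flows with $|f|\leq M$. By Theorems \ref{thm:upper}(b) and \ref{thm:sharp}(b), any gain would be at most $C_Ne^{-c_NM}$.

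The increase of the threshold does not rely on fluid crossing $\partial\Om$. Let $\eta(s)$ be a smooth nonincreasing function which equals $1$ near $-\infty$, vanishes for $s\geq s_0-1$, and satisfies $|\eta'|\leq2\kappa$. Then
\[
f=-\frac{\eta}{2\kappa}\Delta\psi,\qquad T=\Big(\eta+\frac{\eta'}{2\kappa}\Big)\nabla\psi
\]
define a flow in $\VV$ with compact support. It equals $v_\psi$ near the origin, and its radial and angular parts are no larger in modulus than those of $v_\psi$.

\section{The control problem in the supercritical case}

\quad We return to system \eqref{eq:system}, with $\lmb$ allowed to exceed $H_N$.

\begin{theorem}\label{thm:control}
Let $v\in\VV$.
\begin{enumerate}[(a)]
\item Suppose that $v=v_\psi$ near the origin for some potential $\psi$, and that $0<\lmb\leq H_N+\mu(\psi)$. Then the $H^\infty$-problem is uniformly solvable, with one feedback for all $\eps>0$. If $\lmb<H_N+\mu(\psi)$, then $A_0$ generates an analytic and compact semigroup on $L^2(\Om)$, and the same feedback is stabilizing for $\eps=0$.
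\item If $\lmb>\lmb_*(v)$ and $0\in\omega_1$, then $\gamma_\eps\to\infty$ as $\eps\to0$, for every fixed finite family of actuators.
\end{enumerate}
In particular, if $0\in\omega_1$ and $v=v_\psi$ near the origin with $\psi$ odd, the problem is uniformly solvable if and only if $\lmb\leq H_N+\mu(\psi)$.
\end{theorem}

\begin{corollary}\label{cor:speed}
Let $0\in\omega_1$ and $\lmb\geq2H_N$. Let $M(\lmb)$ be the infimum of $\||x|v\|_\infty$ over the flows $v\in\VV$ for which the $H^\infty$-problem is uniformly solvable. Then
\[
\frac{2\lmb}{N-2}\leq M(\lmb)\leq\frac{2\lmb}{N-2}+\frac{C_N}{\lmb}.
\]
\end{corollary}

A faster flow reaches any prescribed level of attenuation, with any actuators. This includes the scalar control of \cite{CMR}.

\begin{theorem}\label{thm:level}
Fix $\lmb>0$, $a$ and the actuators.
\begin{enumerate}[(a)]
\item There are $M_0,C>0$ such that, for $v=Mv_{\psi_1}$ with $M\geq M_0$, the operator $A_0$ generates an analytic, compact and exponentially stable semigroup, and $\gamma_\eps\leq C/M$ for all $\eps\geq0$. For every $\gamma>C/M$, the $H^\infty$-problem for \eqref{eq:main} at level $\gamma$ is solved by $\tilde F=-B_2^*P$, where $P$ is a solution of \eqref{eq:riccati}.
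\item If $\omega_1\cap\Om_C\neq\emptyset$, there is $c>0$ such that $\gamma_\eps\geq c/M$ for all $\eps\geq0$, all $M\geq1$ and all $v\in\VV$ with $|x||v|\leq M$.
\end{enumerate}
\end{theorem}

By \eqref{eq:skew}, the flow does not appear in the usual energy identity. It does appear once we pass to an equivalent norm on $L^2(\Om)$.

\begin{lemma}\label{lem:weight}
Let $h\in C^1(\overline\Om\setminus\{0\})$, with $h$ and $|x|\nabla h$ bounded. Then $y\mapsto Y:=e^hy$ is an automorphism of $H_0^1(\Om)$, and for all $\eps\geq0$,
\begin{equation}\label{eq:weight}
-\langle A_\eps y,e^{2h}y\rangle\geq\int_\Om\Big\{|\nabla Y|^2+\Big(v\cdot\nabla h-|\nabla h|^2-\frac{\lmb}{|x|^2}-a\Big)Y^2\Big\}dx .
\end{equation}
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{eq:hardy} and the density of $C_c^\infty(\Om\setminus\{0\})$ in $H_0^1(\Om)$. For the second, combine \eqref{eq:skew} with
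\[
\nabla y\cdot\nabla(e^{2h}y)=|\nabla Y|^2-|\nabla h|^2Y^2,\qquad
e^{2h}y\,v\cdot\nabla y=Yv\cdot\nabla Y-(v\cdot\nabla h)Y^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:control}]
(a) Let $\phi=\phi_\kappa$ be the positive minimizer in \eqref{eq:mu}, and extend $\psi$ and $\phi$ to functions homogeneous of degree zero. Take $h=\psi/2$, and write $Y=\phi g$ and $\lmb_\psi=H_N+\mu(\psi)$. In this proof the gradients are Euclidean. The function $v\cdot\nabla h-|\nabla h|^2-\frac14|\nabla\psi|^2$ vanishes near the origin, so it is bounded in $\Om$. Put
\[
Q(Y):=\int_\Om\Big(|\nabla Y|^2+\frac14|\nabla\psi|^2Y^2\Big)dx .
\]
Since $-\Delta\phi+\frac14|\nabla\psi|^2\phi=\mu(\psi)\phi/|x|^2$, an integration by parts gives
\[
Q(Y)-\lmb_\psi\int_\Om\frac{Y^2}{|x|^2}dx=\int_\Om\phi^2\Big(|\nabla g|^2-H_N\frac{g^2}{|x|^2}\Big)dx\geq(\min\phi)^2\|g\|_\HH^2 .
\]
The last step uses that $\phi$ is constant on each ray from the origin, and that the Hardy inequality holds ray by ray. The computation is valid for $g\in C_c^\infty(\Om\setminus\{0\})$ and extends to $H_0^1(\Om)$ by density. Inserting it in \eqref{eq:weight}, we find $\delta,K>0$, independent of $\eps\geq0$, such that
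\begin{equation}\label{eq:garding}
-\langle A_\eps y,e^{2h}y\rangle\geq\Big(1-\frac{\lmb}{\lmb_\psi}\Big)\|\nabla Y\|_2^2+\delta\|g\|_\HH^2-K\|g\|_2^2 .
\end{equation}

If $\lmb<\lmb_\psi$, this is a G\aa rding inequality for the continuous form on $H_0^1(\Om)$ which represents $-A_0$ in $L^2(\Om,e^{2h}dx)$. The norm of that space is equivalent to $\|\cdot\|_2$. Hence $A_0$ generates an analytic semigroup on $L^2(\Om)$, which is compact because $D(A_0)\subset H_0^1(\Om)$.

Now let $\lmb\leq\lmb_\psi$. As $\HH\subset L^2(\Om)$ is compact, the form $\|\cdot\|_\HH^2$ has an $L^2$-orthonormal basis of eigenfunctions $e_j$, with eigenvalues $0<\ell_j\uparrow\infty$. Choose $k$ with $\delta\ell_{k+1}\geq K+1$, and set
\[
b_j:=e^{-h}\phi^{-1}e_j,\qquad(Fy)_j:=-(K+1)(g,e_j)_2,\qquad1\leq j\leq k .
\]
Since $(b_j,e^{2h}y)_2=(e_j,g)_2$, inequality \eqref{eq:garding} gives
\[
-\langle(A_\eps+B_2F)y,e^{2h}y\rangle\geq\|g\|_2^2 .
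\]
Therefore $\|e^{(A_\eps+B_2F)t}\|\leq Ce^{-ct}$ uniformly in $\eps>0$, and also for $\eps=0$ if $\lmb<\lmb_\psi$. Young's convolution inequality bounds $\|G_F\|$ uniformly.

(b) As in \cite{ervedoza}, the obstruction is an unstable mode which concentrates at the pole. Let $\eps>0$. The adjoint $A_\eps^*$ is obtained by replacing $v$ with $-v$. At large real values of the spectral parameter, the resolvents of $A_\eps$ and $A_\eps^*$ are compact and positive. They are irreducible, by the strong maximum principle in $\Om\setminus\{0\}$. Such operators have positive spectral radius \cite{dePagter}. By the Krein--Rutman theorem, $A_\eps$ and $A_\eps^*$ thus have a common real eigenvalue $\Lambda_\eps$ with positive eigenfunctions.

We claim that $\Lambda_\eps\to+\infty$. Otherwise $\Lambda_\eps\leq C$ along a sequence $\eps\to0$. The eigenfunction of $A_\eps$ is then a positive supersolution of the differential equation $(C-A_\eps)U=0$ in $\Om\setminus\{0\}$, so this equation has a positive solution. Normalizing at a point and using the Harnack inequality, we obtain in the limit a positive solution of
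\[
\Delta U+v\cdot\nabla U+\Big(\frac{\lmb}{|x|^2}+a-C\Big)U=0\quad\text{in }\Om\setminus\{0\}.
\]
For each $\lmb'<\lmb$ it is a supersolution of \eqref{eq:stationary}, with $\lmb'$ in place of $\lmb$, in a small punctured ball. This contradicts $\lmb>\lmb_*(v)$.

Let $A_\eps^*\Phi_\eps=\Lambda_\eps\Phi_\eps$ with $\|\Phi_\eps\|_2=1$. If $\eta\in C^\infty(\overline\Om)$ vanishes near the origin, testing with $\eta^2\Phi_\eps$ gives
\[
\Lambda_\eps\|\eta\Phi_\eps\|_2^2\leq\int_\Om\Big(|\nabla\eta|^2+|\eta\,v\cdot\nabla\eta|+\frac{\lmb\eta^2}{|x|^2}+|a|\eta^2\Big)\Phi_\eps^2\,dx\leq C_\eta .
\]
So the mass of $\Phi_\eps$ concentrates at $0\in\omega_1$, and $\Phi_\eps\rightharpoonup0$ in $L^2(\Om)$. Hence
\begin{equation}\label{eq:conc}
\|B_1^*\Phi_\eps\|_2\to1,\qquad|B_2^*\Phi_\eps|\to0 .
\end{equation}

Fix a small $\eps$, drop the index, and let $F$ be stabilizing. Take $y(0)=0$, $u=Fy$ and $w(t)=e^{-\Lambda t}B_1^*\Phi$. Then
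\[
\frac{d}{dt}\big[e^{-\Lambda t}(y,\Phi)_2\big]=e^{-2\Lambda t}\|B_1^*\Phi\|_2^2+e^{-\Lambda t}u\cdot B_2^*\Phi .
\]
As $y$ is bounded in $L^2(\Om)$, the left-hand side has integral zero over $\R_+$. The Cauchy--Schwarz inequality gives
\[
\|B_1^*\Phi\|_2\,\|w\|_{L^2(\R_+;L^2(\Om))}\leq|B_2^*\Phi|\,\|u\|_{L^2(\R_+)} .
\]
Since $u$ is part of the output, $\|B_1^*\Phi\|_2\leq|B_2^*\Phi|\,\|G_F\|$. The conclusion follows from \eqref{eq:conc}.

The last assertion of the theorem follows from (a), (b) and Theorem \ref{thm:sharp}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:speed}]
Suppose that the problem is uniformly solvable, and let $M=\||x|v\|_\infty$. Theorem \ref{thm:control}(b) gives $2H_N\leq\lmb\leq\lmb_*(v)$. Then $M\geq2\kappa$ by Theorem \ref{thm:upper}(a), and $\lmb\leq\kappa M$ by Theorem \ref{thm:upper}(c). Conversely, for $M=\lmb/\kappa+C_N/\lmb$, Theorem \ref{thm:sharp}(c) gives $H_N+\mu(M\psi_1)\geq\kappa M-C_N/M\geq\lmb$. So Theorem \ref{thm:control}(a) applies to $Mv_{\psi_1}$.
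\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
(a) By Theorem \ref{thm:sharp}(c), $\mu(M\psi_1)\to\infty$ as $M\to\infty$. For large $M$, the semigroup generated by $A_0$ is therefore analytic and compact, by Theorem \ref{thm:control}(a). We apply Lemma \ref{lem:weight} with
\[
h(x)=\frac12\big(\psi_1(x/|x|)+x_N\big),
\]
which does not depend on $M$. We have $|\nabla h|^2\leq C/|x|^2$ in $\Om$ and, by \eqref{eq:psi1},
\[
v\cdot\nabla h=\frac{M\tau^2}{2|x|^2}+\frac{M(f_1\cos\theta+\tau\sin\theta)}{2|x|}\geq\frac{M\tau^2}{2|x|^2}+cM .
\]
Applying \eqref{eq:mu} on each sphere centered at the origin, we get
\[
-\langle A_\eps y,e^{2h}y\rangle\geq\big(\mu(\sqrt{2M}\,\psi_1)-C-\lmb\big)\int_\Om\frac{Y^2}{|x|^2}dx+(cM-\|a\|_\infty)\|Y\|_2^2 .
\]
For large $M$ the right-hand side is at least $\frac12cM\|Y\|_2^2$. Hence $\|e^{A_\eps t}\|\leq Ce^{-cMt/2}$, with constants independent of $M$ and $\eps$. The feedback $F=0$ shows that $\gamma_\eps\leq C/M$, and Theorem \ref{thm:riccati} provides $P$.

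(b) Fix a subspace $X\subset C_c^\infty((\omega_1\cap\Om_C)\setminus\{0\})$ of dimension $k+1$. On $X$ we have $\|A_\eps y\|_2\leq CM\|y\|_2$, with $C$ independent of $\eps$, $M$ and $v$. Given a stabilizing $F$, choose $y\in X\setminus\{0\}$ with $Fy=0$, and put $w=-A_\eps y$. Then $B_1w=w$ and $(A_\eps+B_2F)y+B_1w=0$. So the closed-loop transfer function at frequency zero maps $w$ to $(y,0)$. Since $\|G_F\|$ is the supremum of the norm of the transfer function on the imaginary axis, $\|G_F\|\geq\|y\|_2/\|w\|_2\geq1/(CM)$.
\end{proof}

The last argument does not use incompressibility. It shows that the optimal level is also positive in the setting of \cite{CMR} whenever $\omega_1\cap\Om_C\neq\emptyset$. Theorems 3.1 and 4.2 of that paper, stated for $\gamma>0$, should therefore be read for $\gamma$ above that level, as in the abstract theorem on which they rely.

\end{document}
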